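\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathsf E}
\newcommand{\F}{\mathcal F}

\title{An exact law of the iterated logarithm for estimation\\ of seasonal long-memory frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the best almost sure rate for estimating the singularity location $\nu\in(0,\pi)$ of a Gaussian Gegenbauer-type time series with long-memory parameter $\alpha\in(0,1/2)$. An estimator is constructed whose error, divided by $n^{-1}\log\log n$, has upper limit $1/\gamma(\alpha)$, where
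$\gamma(\alpha)=\frac{2\alpha}{\pi}\int_0^\infty\frac{\tanh\alpha y}{\sinh y}\,dy$.
Even if all other parameters are known, no estimator has a smaller constant, except on a set of locations of packing dimension zero. The same $\gamma(\alpha)$ is the optimal exponent of moderate deviations. The estimator is semiparametric and does not use the number of singularities. Its almost sure upper bound holds for all linear processes with finite fourth moments whose spectral density has finitely many symmetric, regularly varying singularities in $(0,\pi)$ and is bounded elsewhere. For the Gaussian Gegenbauer process, the constant of the integrated Whittle estimator is strictly larger, and that of the periodogram maximizer is infinite.

\medskip\noindent\textbf{Keywords:} seasonal/cyclical long memory, Gegenbauer-type spectral densities, unknown pole, law of the iterated logarithm, moderate deviations, efficiency.
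\end{abstract}

\tableofcontents

\section{Introduction}

A stationary time series has seasonal, or cyclical, long memory if its spectral density behaves like $|\lambda-\nu|^{-2\alpha}$ near a non-zero frequency $\nu$. The standard example is the Gegenbauer process of \cite{GZW}. The location $\nu$ gives the length of the cycle, and in economic and geophysical data it is usually unknown.

Most of the theory concerns convergence in probability. For parametric models, the paper \cite{GHR} proved that a Whittle estimator of $\nu$ from $n$ observations is $n$-consistent. For semiparametric models, the maximizer of the periodogram was studied in \cite{Yaj} and \cite{HS}, where the rate $n$ was reached up to a logarithmic factor. The estimator in \cite{Hid} is asymptotically normal, at a rate slower than $n$. These results do not say which estimator is efficient, or what the efficiency bound is.

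Almost sure convergence was the subject of Alomari, Ayache, Fradon and Olenko \cite{AAFO}. They used filter transforms at coarse scales to estimate both parameters of one singularity of a Gaussian process, and they bounded the almost sure errors. Their method requires the regular factor of the spectral density to be known, and flat, at the origin. It was developed further in \cite{AFNO,AKO}. The case of several singularities was posed in \cite{AAFO} as a problem, and the optimality of the rates was not considered.

This paper finds the optimal almost sure rate together with its constant. Put
\begin{equation}\label{gamma}
\gamma(\alpha):=\frac{2\alpha}{\pi}\int_0^\infty\frac{\tanh(\alpha y)}{\sinh y}\,dy .
\end{equation}
We construct estimators of the number of singularities, their memory parameters and their locations. For each singularity the location estimator satisfies
\begin{equation}\label{intro}
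\limsup_{n\to\infty}\frac{n\,|\hat\nu^*_n-\nu|}{\log\log n}\le\frac1{\gamma(\alpha)}\qquad\text{a.s.}
\end{equation}
This holds for linear processes with finite fourth moments. The spectral density must be regularly varying and asymptotically symmetric at finitely many singularities in $(0,\pi)$, and bounded away from them. No smoothness or second-order condition is imposed. Under the same assumptions the estimator has the parametric rate $n$ in probability (Theorem~\ref{upper}).

For Gaussian Gegenbauer-type families the result is sharp. Equality holds in \eqref{intro} at every interior point of the parameter interval (Theorem~\ref{exact}). Any other estimator, even one that knows everything except $\nu$, can have a smaller constant only on a set of locations of packing dimension zero (Theorem~\ref{lower}). In these families $\gamma(\alpha)$ also plays the role of an information bound. In the moderate deviation range, an error larger than $x/n$ has probability $e^{-(\gamma(\alpha)+o(1))x}$, and no estimator has a larger exponent locally uniformly. Two classical methods miss the bound. For the Gaussian Gegenbauer process, the correctly specified integrated Whittle estimator has a strictly larger constant in \eqref{intro}, and the constant of the periodogram maximizer is infinite (Theorem~\ref{classical}).

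Several classical ideas are used. Estimators built from pairwise tests go back to \cite{LC73,Bir}. Two-point bounds for the deviations of location estimators come from \cite{Che,Hub,Sie}. For independent observations with non-regular densities they were studied in \cite{Hay}, which is the closest earlier work on the efficiency criterion; see also \cite{IH}. The statement on exceptional locations is in the spirit of the superefficiency theorem of \cite{LC53}. In the present construction each pair of candidate locations is assigned a point between them, instead of a winner, and these points are combined by a min--max formula. This makes one estimator optimal at all deviation levels at once.

Section~\ref{s2} gives the assumptions and a deviation inequality for tapered periodograms. Section~\ref{s3} introduces the first statistics, which isolate the singularities and estimate the memory parameters. The second statistics, in Section~\ref{s4}, compare two candidate locations. The location estimator is studied in Section~\ref{s5}, and its optimality is proved in Section~\ref{s6}. Section~\ref{s7} treats the classical estimators.

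\section{Definitions and auxiliary results}\label{s2}

We observe $X_1,\dots,X_n$ and write $\F_n$ for the $\sigma$-field they generate. The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{assumption}\label{A1}
Let $X_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j}$, where the $a_j$ are real, $\sum a_j^2<\infty$, and the $\xi_j$ are independent and identically distributed with $\E\xi_j=0$, $\E\xi_j^2=1$ and $\E\xi_j^4<\infty$.
\end{assumption}

The spectral density is normalized as $f=|\hat a|^2$, where $\hat a(\lambda)=\sum a_je^{-ij\lambda}$. It is an even $2\pi$-periodic function on $\mathbb R$. Every centred stationary Gaussian sequence with a spectral density has such a representation in law. We put $\Delta_n=0$ if the $\xi_j$ are Gaussian, and $\Delta_n=n^{-1/2}$ otherwise.

\begin{assumption}\label{A2}
There are $k\ge0$ points $0<\nu_1<\dots<\nu_k<\pi$ such that $f$ is bounded on $[0,\pi]$ outside every neighbourhood of these points, and
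\[
f(\lambda)\sim S_i(|\lambda-\nu_i|),\qquad\lambda\to\nu_i,
\]
where $S_i$ is regularly varying at zero with index $-2\alpha_i$, $\alpha_i\in(0,1/2)$.
\end{assumption}

\begin{example}
Assumption~\ref{A2} holds for stationary $k$-factor Gegenbauer ARMA processes with distinct frequencies in $(0,\pi)$, positive memory parameters and an invertible moving average part. It is preserved when a bounded spectral density is added. It also covers the continuous-time density $h(\lambda)|\lambda^2-s_0^2|^{-2\alpha}$ of \cite{AAFO}, sampled with a step smaller than $\pi/s_0$, if $h(\lambda)\le C/(1+|\lambda|)$ and $h$ is continuous and positive at $s_0$.
\end{example}

When one singularity is considered we omit the index $i$. The uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Section~1.5]{BGT} give, as $\delta\to0$,
\begin{equation}\label{rv}
\frac{f(\nu+\delta x)}{S(\delta)}\to|x|^{-2\alpha}\ \text{ locally uniformly in }x\ne0,\qquad
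\int_{-R}^R\frac{f(\nu+\delta x)}{S(\delta)}\,dx\le CR\quad(R\ge1).
\end{equation}
Indeed, the average of $f$ over $[\nu-r,\nu+r]$ is at most $CS(r)\le CS(\delta)$ for small $r\ge\delta$, and is bounded for the remaining $r$. Also, for some $\bar\alpha\in(0,1/2)$,
\begin{equation}\label{env}
f(\lambda)\le C\big(1+d(\lambda)^{-2\bar\alpha}\big),
\end{equation}
where $d(\lambda)$ is the distance from $\lambda$ to the set $\{\pm\nu_i\}+2\pi\mathbb Z$.

For $\alpha\in(0,1/2]$ let
\[
\beta(\alpha):=\int_{\mathbb R}\log\cosh u(x)\,dx,\qquad u(x):=\alpha\log\Big|\frac{x-1}{x}\Big| .
\]

\begin{lemma}\label{Lbeta}
One has $\beta(\alpha)=\pi\gamma(\alpha)$ and $4\alpha^2\le\beta(\alpha)\le1$. For $K\ge1$ and $s\in[0,1)$,
\begin{equation}\label{psi}
\int_{|x-1/2|\le K}\log\Big(1-s+s\Big|\frac{x-1}{x}\Big|^{2\alpha}\Big)dx\ge4s(1-s)\Big(1-\frac1K\Big)\beta(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
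The set $\{|u|>\alpha y\}$ consists of two intervals of length $1/\sinh y$. Integration over the level sets gives $\beta=\pi\gamma$. The bounds on $\beta$ follow from
\[
2\alpha\tanh(y/2)\le\tanh(\alpha y)\le\tanh(y/2),\qquad\int_0^\infty\frac{\tanh(y/2)}{\sinh y}\,dy=1 .
\]
As $u(1-x)=-u(x)$, the integrand in \eqref{psi} can be replaced by $\frac12\log(1+4s(1-s)\sinh^2u)$. By concavity this is at least $4s(1-s)\log\cosh u$. Finally, $|u|\le\alpha/(|x-\frac12|-\frac12)$ outside $[0,1]$. Hence the integral of $\log\cosh u\le u^2/2$ over $|x-\frac12|>K$ is at most $\alpha^2/(K-\frac12)\le\beta/K$.
\end{proof}

For example, $\gamma(1/4)=\frac14-\frac1{2\pi}$ and $\gamma(1/2)=1/\pi$. Also $\gamma(\alpha)\sim\pi\alpha^2/2$ as $\alpha\to0$.

\begin{definition}
A taper is a non-zero function $v\in C^\infty(\mathbb R)$ with values in $[0,1]$ and support in $[0,1]$. With $\|v\|^2=\int v^2$, the tapered periodogram is
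\[
I_v(\lambda):=\frac1{n\|v\|^2}\Big|\sum_{t=1}^nv(t/n)X_te^{-it\lambda}\Big|^2,\qquad\lambda\in\mathbb R .
\]
\end{definition}

Throughout the paper $N:=n\delta/(2\pi)$, the number of Fourier frequencies in a band of width $\delta$. Without tapering, a few extreme eigenvalues can change the deviation exponents of periodogram integrals, see \cite{BGR}. The next lemma shows that a taper prevents this.

\begin{lemma}\label{Ldev}
Fix a taper $v$, a bounded measurable function $w$ vanishing outside a compact set $\Gamma$, and a function $\varphi\ge0$ continuous in a neighbourhood of $\Gamma$. Let Assumption~\ref{A1} hold with a fixed law of $\xi_0$. Consider a sequence of tuples $(\hat a,\lambda_0,\delta,S,n)$ with $\delta\to0$, $N\to\infty$ and $\lambda_0+\delta\Gamma\subset[0,\pi]$. Suppose that $\varphi_\delta(x):=f(\lambda_0+\delta x)/S$ tends to $\varphi$ uniformly in that neighbourhood, and that $\int_{-R}^R\varphi_\delta\le C_1R$ for $R\ge1$. Put
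\[
Y:=S^{-1}\int w(x)I_v(\lambda_0+\delta x)\,dx .
\]
If $\sup w\varphi<1$, then for all $z\in\mathbb R$ and $\eta>0$, eventually
\begin{equation}\label{dev}
P(Y>z)\le\exp\Big\{-N\|v\|^2\Big(z+\int\log(1-w\varphi)\,dx-\eta\Big)\Big\}+C\Delta_n .
\end{equation}
Without this restriction on $w$, eventually
\begin{equation}\label{conc}
P\Big(\Big|Y-\int w\varphi\,dx\Big|>\eta\Big)\le2e^{-cN}+C\Delta_n .
\end{equation}
The constants depend on the sequence only through $C_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation of the quadratic form.} Let $[g]$ denote the Fourier multiplier on $\ell^2(\mathbb Z)$ with symbol $g$, and let $V$ be multiplication by $v(t/n)$. Let $\tilde w$ and $\chi$ be the even periodic functions that equal $w((\lambda-\lambda_0)/\delta)$ and $S^{-1/2}1_\Gamma((\lambda-\lambda_0)/\delta)$ on $[0,\pi]$. By Parseval's identity,
\[
N\|v\|^2Y=\tfrac12\langle\xi,A\xi\rangle,\qquad A=H^*[\tilde w]H,\qquad H=[\chi]V[\hat a].
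\]
These operators have finite rank. Put $G=[\chi]V[\sqrt f]$ and $G_0=[\chi\sqrt f]V$. Then $H=GU$ with a unitary multiplier $U$, so $A$ is unitarily equivalent to $A_1=G^*[\tilde w]G$. We compare $A_1$ with
\[
A_0=G_0^*[\tilde w]G_0=V[\tilde wf/S]V .
\]
Write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Clearly $\|G_0\|=O(1)$ and $\|G_0\|_2^2=O(N)$.

Two summations by parts give $|\sum_tv(t/n)e^{-it\lambda}|\le Cn(1+n|\lambda|)^{-2}$ for $|\lambda|\le\pi$. Consider the half of $G-G_0$ with output frequencies in $[0,\pi]$; the other half is its mirror image. In the rescaled frequency variables its kernel is bounded by
\[
CN(1+N|x-y|)^{-2}\,\big|\sqrt{\varphi_\delta(x)}-\sqrt{\varphi_\delta(y)}\big|,\qquad x\in\Gamma,\ |x-y|\le\pi/\delta .
\]
Given $\varepsilon>0$, choose $\rho>0$ so that the last factor is eventually at most $\varepsilon$ for $|x-y|\le\rho$. This part of the kernel has operator norm at most $C\varepsilon$, by Schur's test, and squared Hilbert--Schmidt norm at most $C\varepsilon^2N$. By the bound on $\int_{-R}^R\varphi_\delta$, the remaining part has squared Hilbert--Schmidt norm $O(N^{-2})$. Thus $\|G-G_0\|=o(1)$ and $\|G-G_0\|_2^2=o(N)$, and therefore
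\begin{equation}\label{AA}
\|A_1-A_0\|=o(1),\qquad\|A_1-A_0\|_1=o(N).
\end{equation}

\emph{Step 2: Gaussian innovations.} Let $F(y)=-\log(1-y)$. By \eqref{AA}, the spectra of all operators on the segment from $A_0$ to $A_1$ eventually lie in a fixed compact subset of $(-\infty,1)$. Differentiation along the segment gives $\tr F(A_1)=\tr F(A_0)+o(N)$. The function $F$ is convex, $F(0)=0$ and $\|V\|\le1$. Jensen's inequality, applied to each eigenvector of $A_0$, gives Berezin's bound $\tr F(A_0)\le\tr V[F(\tilde wf/S)]V$. Hence
\[
\log\E e^{N\|v\|^2Y}=\tfrac12\tr F(A_1)\le N\|v\|^2\int F(w\varphi)\,dx+o(N),
\]
and Markov's inequality proves \eqref{dev}.

\emph{Step 3: general innovations.} We use Lindeberg's replacement method for quadratic forms, cf.\ \cite{Rot}. Let $e_j$ be the standard basis of $\ell^2(\mathbb Z)$. Then $\sum_j\|He_j\|^2=\|G\|_2^2\le CN$ and
\[
\|He_j\|^2\le C\delta\sup_{x\in\Gamma}\Big(\int N(1+N|x-y|)^{-2}\sqrt{\varphi_\delta(y)}\,dy\Big)^2\le C\delta .
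\]
Since $|A_{jj}|\le C\|He_j\|^2$ and $\|Ae_j\|\le C\|He_j\|$, we get
\[
\sum_jA_{jj}^2\le C\delta N,\qquad\sum_j\|Ae_j\|^3\le C\delta^{1/2}N .
\]
Fix a smooth $g$ with $1_{(z,\infty)}\le g\le1_{(z-\eta/2,\infty)}$. Replacing the diagonal part of $Y$ by its mean changes $\E g(Y)$ by at most $C(\delta N)^{1/2}/N\le Cn^{-1/2}$, for the given innovations and for Gaussian ones. The off-diagonal part is affine in each $\xi_j$. Its slope is independent of $\xi_j$ and has third absolute moment at most $C\|Ae_j\|^3/N^3$, also when some variables have already been replaced by Gaussian ones. By Taylor's formula, replacing the variables one by one changes the expectation by at most $C\delta^{1/2}N^{-2}\le Cn^{-1/2}$ in total. Here one first treats finitely many indices and then passes to the $L_2$ limit. Step 2, applied at $z-\eta/2$, now gives \eqref{dev}.

Finally, \eqref{conc} follows from \eqref{dev} for the weights $\pm sw$ with a small $s>0$.
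\end{proof}

\begin{remark}\label{Runif}
As the lemma holds along every sequence, its bounds are uniform. By \eqref{rv}, if $0\notin\Gamma$ they hold with $\lambda_0=\nu$, $S=S(\delta)$ and $\varphi(x)=|x|^{-2\alpha}$ whenever $\delta$ is small enough and $N$ is large enough.
\end{remark}

In Sections~\ref{s3}--\ref{s5} Assumptions~\ref{A1} and~\ref{A2} are in force. For $p\ge1$ we put $K_p=4^{p+4}$, fix a taper $v_p$ with $\|v_p\|^2\ge1-1/K_p$, and write $I_p=I_{v_p}$.

\section{First statistics}\label{s3}

This section encloses each singularity in a short interval and estimates its memory parameter.

Fix a sequence $b=b_n\to0$ such that $b_n\ge n^{-1/4}$ and $\pi/b_n\in\mathbb N$. Put $\ell=\log(1/b)$, and consider only $n$ with $\ell>1$.

\begin{definition}
Divide $[0,\pi]$ into cells of length $b$. A cell is marked if the average of $I_1$ over it exceeds $\ell$. Let $J_1,\dots,J_{\hat k_n}$ be the connected components, from left to right, of the closed $2/\ell$-neighbourhood of the marked cells. With $c_i$ the centre of $J_i$ and $\rho=\ell^{-1/2}$, let $\hat\alpha_{i,n}$ be the point of $[1/n,1/2]$ nearest to
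\[
\frac12\log_2\left(2\int_1^2I_1(c_i+\rho x)\,dx\Big/\int_2^4I_1(c_i+\rho x)\,dx\right).
\]
\end{definition}

\begin{proposition}\label{Ppilot}
For every $\zeta>0$, with probability at least $1-Ce^{-cnb}-C\Delta_n^{1/2}$ one has $\hat k_n=k$ and
\[
\nu_i\in J_i\subset[\nu_i-4/\ell,\nu_i+4/\ell],\qquad|\hat\alpha_{i,n}-\alpha_i|\le\zeta,\qquad i=1,\dots,k .
\]
\end{proposition}

\begin{proof}
Take a cell $[\lambda_0,\lambda_0+b]$ at distance more than $1/\ell$ from all $\nu_i$. By \eqref{env}, $f\le C\ell^{2\bar\alpha}=o(\ell)$ within distance $1/(2\ell)$ of $\lambda_0$. The same bound holds for the average of $f$ over any longer interval. So Lemma~\ref{Ldev} applies with $\delta=b$, $S=\ell$, $w=1_{[0,1]}$ and $\varphi=0$. By \eqref{conc}, the cell is marked with probability at most $2e^{-cnb}+C\Delta_n$, uniformly over such cells. There are at most $\pi n^{1/4}$ cells. Hence, with the stated probability, every marked cell is within $1/\ell$ of a singularity.

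By \eqref{conc} and Remark~\ref{Runif}, with the stated probability
\[
\int_1^2I_1(\nu_i+bx)\,dx\ge S_i(b)/4>2\ell .
\]
Then one of the two cells covering $[\nu_i+b,\nu_i+2b]$ is marked. For large $n$ these two facts give the claims about $\hat k_n$ and $J_i$.

On this event $|c_i-\nu_i|=o(\rho)$. As $I_1\ge0$, for $y\in\{1,2\}$ and any small fixed $\varepsilon>0$ the integral $\int_y^{2y}I_1(c_i+\rho x)\,dx$ lies between the integrals of $I_1(\nu_i+\rho x)$ over $[y+\varepsilon,2y-\varepsilon]$ and over $[y-\varepsilon,2y+\varepsilon]$. Apply \eqref{conc} to these with $\delta=\rho\ge b$. Since $\int_y^{2y}x^{-2\alpha_i}dx$ is proportional to $y^{1-2\alpha_i}$, the claim about $\hat\alpha_{i,n}$ follows.
\end{proof}

\section{Second statistics}\label{s4}

Now we compare two candidate locations $\theta<\theta'$. Let $\delta=\theta'-\theta$, and let $\alpha'\in(0,1/2]$ be a trial value of the memory parameter. Define
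\begin{align*}
\Lambda_p&:=\int_{|x-1/2|\le K_p}\big(|x|^{2\alpha'}-|x-1|^{2\alpha'}\big)I_p(\theta+\delta x)\,dx,\\
L_p&:=\frac1{2K_p}\int_{K_p\le|x-1/2|\le2K_p}|x-\tfrac12|^{2\alpha'}I_p(\theta+\delta x)\,dx,\qquad
Z_p(\theta,\theta';\alpha'):=\frac{\Lambda_p}{4\beta(\alpha')L_p},
\end{align*}
with $0/0=0$. The statistic $L_p$ estimates the local level $S(\delta)$, and $N\Lambda_p/L_p$ is a local Whittle log-likelihood ratio of $\theta'$ against $\theta$. Below $\beta=\beta(\alpha)$, and $\sup_\zeta$ denotes the supremum over $\delta'\in[\delta,(1+\zeta)\delta]$ and $|\alpha'-\alpha|\le\zeta$.

\begin{lemma}\label{LZp}
Let $p\ge1$ and $z\in(-1,1/2]$. There is $\zeta>0$ such that, for all sufficiently small $\delta$ and large $N$,
\[
P\big({\sup}_\zeta\,Z_p(\nu,\nu+\delta';\alpha')>z+2^{-p}\big)\le3e^{-\beta N(1+z)^2}+C\Delta_n .
\]
\end{lemma}

\begin{proof}
Write $\varepsilon=2^{-p}$, $K=K_p=(16/\varepsilon)^2$ and $S=S(\delta)$. We first compute the exponents in \eqref{dev} for $\delta'=\delta$ and $\alpha'=\alpha$.

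On the domain of integration of $L_p$, the ratio $|x-\frac12|^{2\alpha}/|x|^{2\alpha}$ differs from $1$ by at most $1/K\le\varepsilon/16$. For the two events $\pm(L_p/S-1)>\varepsilon/4$ take $w=\pm(\varepsilon/16)|x-\frac12|^{2\alpha}$ on this domain. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, the coefficient of $-N$ in \eqref{dev}, at $\eta=0$, is at least
\begin{equation}\label{e1}
\Big(1-\frac1K\Big)2K\Big(\frac\varepsilon{16}\Big)^2\Big(3-\Big(\frac{33}{32}\Big)^2\Big)>3>\beta(1+z)^2 .
\end{equation}

Suppose that $|L_p/S-1|\le\varepsilon/4$ and $Z_p>z+\varepsilon$. As $|z+\varepsilon|\le1$,
\begin{equation}\label{e2}
\Lambda_p/S>4\beta(\alpha')(z+3\varepsilon/4)\ge4\beta\,(z+\varepsilon/2).
\end{equation}
The last inequality holds for all $\alpha'$ close to $\alpha$. The weight in $\Lambda_p$ is negative for $|x|\le1/4$, so removing an interval $|x|<\rho\le1/4$ only increases $\Lambda_p$. Put $s=(1+z)/2\in(0,3/4]$, and let $w$ be $s$ times the weight with this interval removed. On its support,
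\[
w\varphi=s\big(1-|(x-1)/x|^{2\alpha}\big)\le3/4 .
\]
By \eqref{psi}, as $\rho\to0$ the coefficient of $-N$ for the event \eqref{e2} tends to a limit not smaller than
\begin{equation}\label{e3}
\Big(1-\frac1K\Big)4\beta s\Big(z+\frac\varepsilon2+1-s-\frac1K\Big)\ge4\beta s\Big(s+\frac\varepsilon2-\frac2K\Big)>\beta(1+z)^2 .
\end{equation}
Fix $\rho$ for which the coefficient exceeds $\beta(1+z)^2$.

Now let $\delta'$ and $\alpha'$ vary. After a change of variables, $\Lambda_p$ and $\pm L_p$ are integrals of $I_p(\nu+\delta x)\ge0$ against weights depending on $(\delta'/\delta,\alpha')$. Replace each of the three families of weights by its pointwise supremum, still omitting $|x|<\rho$. These envelopes do not depend on $\delta$. They are uniformly bounded and vanish outside a fixed compact set. As $\zeta\to0$ they converge almost everywhere to the weights used above, and the condition $\sup w\varphi<1$ is preserved for small $\zeta$. By dominated convergence the strict inequalities \eqref{e1} and \eqref{e3} persist for small $\zeta$ and $\eta$. Three applications of \eqref{dev} complete the proof.
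\end{proof}

The error $2^{-p}$ decreases with $p$. However, Assumption~\ref{A2} gives no rate in \eqref{rv}, so it is not known how large $p$ may be for a given $n$. We therefore restrict the influence of large $p$, by a device related to Lepski's method \cite{Lep}.

\begin{definition}
Let $Z^{(0)}=0$, and let $Z^{(p)}$ be the point of $[Z^{(p-1)}-2^{-p},Z^{(p-1)}+2^{-p}]$ nearest to $Z_p$. The adjusted statistic is $Z(\theta,\theta';\alpha'):=Z^{(n)}$.
\end{definition}

\begin{proposition}\label{PZ}
Let $z\in(-1,1/2]$ and $\eta>0$. There is $\zeta>0$ such that, for all sufficiently small $\delta$ and large $N$,
\[
P\big({\sup}_\zeta\,Z(\nu,\nu+\delta';\alpha')>z+\eta\big)\le Ce^{-\beta N(1+z)^2}+C\Delta_n .
\]
The same bound holds with $-Z(\nu-\delta',\nu;\alpha')$ in place of $Z(\nu,\nu+\delta';\alpha')$.
\end{proposition}

\begin{proof}
Choose $p_0$ with $2^{1-p_0}\le\eta$; we may assume $n\ge p_0$. Suppose that $Z_p\le z+2^{-p}$ for all $p\le p_0$. Since $Z^{(0)}\le z+1$ and $Z^{(p)}\le\max(Z_p,Z^{(p-1)}-2^{-p})$, induction gives $Z^{(p_0)}\le z+2^{-p_0}$. The later steps add at most $2^{-p_0}$, so $Z\le z+\eta$. It remains to apply Lemma~\ref{LZp} for $p\le p_0$.

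The substitution $x\mapsto1-x$ shows that $-Z(\nu-\delta',\nu;\alpha')$ is the same statistic computed from the periodograms reflected about $\nu$. The limit $|x|^{-2\alpha}$ is even, so the same proof applies.
\end{proof}

\section{Estimation of the singularity locations}\label{s5}

\begin{definition}
For $\theta<\theta'$ in $J_i$, let $\omega_i(\theta,\theta')$ be the point of $[\theta,\theta']$ nearest to
\[
\frac{\theta+\theta'}2+(\theta'-\theta)\,Z(\theta,\theta';\hat\alpha_{i,n}),
\]
and let $\omega_i(\theta,\theta)=\theta$. The estimator of $\nu_i$ is
\begin{equation}\label{est}
\hat\nu_{i,n}:=\min_{\theta\in J_i}\ \max_{\theta'\in J_i,\ \theta'\ge\theta}\omega_i(\theta,\theta').
\end{equation}
For $i>\hat k_n$ all estimates are set to zero. Let $n_j=\lfloor\exp(j/\log j)\rfloor$, $j\ge3$. For $n_j\le n<n_{j+1}$ we write $\hat k^*_n$, $\hat\alpha^*_{i,n}$, $\hat\nu^*_{i,n}$ for the estimates computed from the first $n_j$ observations.
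\end{definition}

The function $\omega_i$ is continuous, so \eqref{est} is well defined and measurable. As $n_{j+1}/n_j\to1$, the starred estimators ignore only $o(n)$ observations. We can now state the first main result.

\begin{theorem}\label{upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $i\le k$ and $\varepsilon>0$ there are $C,c>0$ such that, for all $n$ and $x>0$,
\begin{equation}\label{tail}
P\big(n|\hat\nu_{i,n}-\nu_i|>x\big)\le Ce^{-(1-\varepsilon)\gamma(\alpha_i)x}+Ce^{-cnb_n}+C\Delta_n^{1/2}.
\end{equation}
In particular, $\hat\nu_{i,n}-\nu_i=O_P(1/n)$. Almost surely, $\hat k^*_n=k$ for all large $n$, $\hat\alpha^*_{i,n}\to\alpha_i$, and
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{n\,|\hat\nu^*_{i,n}-\nu_i|}{\log\log n}\le\frac1{\gamma(\alpha_i)},\qquad i=1,\dots,k .
\end{equation}
\end{theorem}

\begin{proof}
We omit $i$ and write $\gamma=\gamma(\alpha)$, $r=x/n$. It is enough to prove \eqref{tail} for large $n$ and $x$. If $\nu\in J$, then
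\begin{equation}\label{sand}
\min_{\theta\le\nu}\omega(\theta,\nu)\le\hat\nu_n\le\max_{\theta'\ge\nu}\omega(\nu,\theta').
\end{equation}
The upper bound is the choice $\theta=\nu$ in \eqref{est}. For the lower bound, the inner maximum in \eqref{est} is at least $\omega(\theta,\nu)$ if $\theta\le\nu$, and is at least $\theta>\omega(\nu,\nu)$ otherwise.

Fix $\eta\in(0,1/12]$ and consider the finite grid of points $z=-3/4+j\eta$ in $[-3/4,1/2]$. Take $\zeta\le\eta$ such that Proposition~\ref{PZ} holds for all of them, and work on the event of Proposition~\ref{Ppilot}. By \eqref{sand}, if $\hat\nu_n>\nu+r$, then
\begin{equation}\label{bad}
Z(\nu,\nu+\delta';\hat\alpha_n)>r/\delta'-1/2\qquad\text{for some }\delta'\in(r,4/\ell].
\end{equation}
Cover this range by $O(\log n)$ blocks $[\delta,(1+\zeta)\delta]$ with $\delta=(1+\zeta)^jr$, $j\ge0$. In each block $\delta$ is small and $N\ge x/(2\pi)$ is large. Note that $\beta N=\gamma n\delta/2$.

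Let $\delta\le32r$ and $\tau=r/\delta$. Choose a grid point $z\in[\tau-\frac12-3\eta,\tau-\frac12-2\eta]$. In this block \eqref{bad} implies $Z>z+\eta$. Since $(\tau+\frac12)^2\ge2\tau$,
\[
\beta N(1+z)^2\ge\beta N(\tau+\tfrac12-3\eta)^2\ge\beta N(2\tau-9\eta)\ge(1-144\eta)\gamma x .
\]
The number of such blocks is bounded.

If $\delta>32r$, use $z=-3/4$. The exponent is then $\gamma n\delta/32\ge\gamma x$, and it grows geometrically from block to block. The exponential terms of these blocks therefore sum to at most $Ce^{-\gamma x}$. The terms $C\Delta_n$ of all blocks sum to at most $C\Delta_n\log n\le C\Delta_n^{1/2}$. The event $\hat\nu_n<\nu-r$ is treated in the same way, and \eqref{tail} follows.

Apply \eqref{tail} with a small $\varepsilon$, $n=n_j$ and $x=(1+2\varepsilon)\gamma^{-1}\log j$. The bounds are summable in $j$, and so are those of Proposition~\ref{Ppilot}. As $\log\log n_j\sim\log j$ and $n_{j+1}/n_j\to1$, the Borel--Cantelli lemma gives the remaining claims.
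\end{proof}

\section{Optimality of the constant}\label{s6}

The lower bounds are proved in a model where only one location is unknown.

\begin{assumption}\label{A3}
Let $\Theta\subset(0,\pi)$ be a compact interval and $\alpha\in(0,1/2)$. Let $h$ be even, $2\pi$-periodic, integrable over a period, bounded away from zero, and continuous in a neighbourhood of $\Theta$. Under $P_\theta$, $\theta\in\Theta$, the process is centred Gaussian with spectral density
\[
f_\theta(\lambda)=h(\lambda)\,|\cos\lambda-\cos\theta|^{-2\alpha}.
\]
\end{assumption}

We write $\beta=\beta(\alpha)$, $\gamma=\gamma(\alpha)$ and $\Psi(y)=y-1-\log y$. For distinct $\theta,\theta'\in\Theta$ put $\delta=|\theta'-\theta|$ and $m=\lceil1/\delta\rceil$. Let $Q$ be the centred Gaussian law with spectral density
\[
q=\frac{2f_\theta f_{\theta'}}{f_\theta+f_{\theta'}} .
\]

\begin{lemma}\label{LQ}
Let Assumption~\ref{A3} hold and $\eta>0$. Uniformly in $\theta,\theta'\in\Theta$, as $\delta\to0$ and $N\to\infty$:
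\begin{itemize}
\item[(i)] the density $dQ/dP_\theta$ on $\F_n$ is at most $e^{(1+\eta)\beta N}$ with $Q$-probability tending to one;
\item[(ii)] there is $c>0$ such that $Q(B)\ge c$ for all $B\in\F_m$ with $P_\theta(B)\ge\eta$;
\item[(iii)] if $B$ is as in (ii), $A,A'\in\F_n$ and $B\subset A\cup A'$, then eventually
\[
P_\theta(A)+P_{\theta'}(A')\ge e^{-(1+\eta)\beta N}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $T(g)$ be the $n\times n$ Toeplitz matrix with symbol $g$, so that $T(1)$ is the identity. Let $\sigma_ng$ be the Fej\'er mean of $g$. For $g>0$ and real $u$, the block Toeplitz matrix with symbol $\left(\begin{smallmatrix}g&u\\u&u^2/g\end{smallmatrix}\right)$ is non-negative. Its Schur complement gives $T(u)T(g)^{-1}T(u)\le T(u^2/g)$, and in particular $T(g)^{-1}\le T(1/g)$. Hence
\begin{equation}\label{trace}
\tr\big[(T(g)^{-1}T(u))^2\big]\le\tr\big[T(1/g)T(u^2/g)\big]=\frac n{2\pi}\int_{-\pi}^\pi\frac{u^2}g\,\sigma_n(1/g)\,d\lambda .
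\end{equation}

Write $f=f_\theta$ and $g_t=f+t(q-f)$. Let $\mu_j$ be the eigenvalues of $T(f)^{-1}T(q-f)$. They lie in $(-1,1]$, because $0<q\le2f$. The Kullback--Leibler divergences on $\F_n$ are
\[
D_n(Q\|P_\theta)=\frac12\sum_j\Psi(1+\mu_j)=\frac12\int_0^1(1-t)R(t)\,dt,\qquad D_n(P_\theta\|Q)=\frac12\int_0^1tR(t)\,dt,
\]
where, by \eqref{trace} with $g=g_t$ and $u=q-f$,
\begin{equation}\label{Rt}
R(t):=\sum_j\frac{\mu_j^2}{(1+t\mu_j)^2}\le\frac n\pi\int_0^\pi\frac{(q-f)^2}{g_t}\,\sigma_n(1/g_t)\,d\lambda .
\end{equation}
For all real $\lambda$ we have $1/g_t\le1/f_\theta+1/f_{\theta'}\le C(|\lambda-\theta|+\delta)^{2\alpha}$. Since $2\alpha<1$, the absolute moment of order $2\alpha$ of the Fej\'er kernel is $O(n^{-2\alpha})$. So $\sigma_n(1/g_t)$ obeys the same bound when $n\ge1/\delta$.

Put $\lambda=\theta+(\theta'-\theta)x$. On $[0,\pi]$ one has $|\cos\lambda-\cos\theta|\ge c|\lambda-\theta|$, which gives
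\[
|q/f-1|\le C\min(1,1/|x|),\qquad\tfrac12\le f/q\le C(1+|x|^{-2\alpha}).
\]
Moreover, $(1-t)/g_t\le1/f$ and $\int_0^1(q-f)^2g_t^{-1}dt=(f-q)\log(f/q)$. Thus both $(1-t)$ times the integrand in \eqref{Rt}, and the integral of that integrand over $t$, are at most
\begin{equation}\label{dom}
Ch(\lambda)\Big(|x|^{-2\alpha}\big(1+\big|\log|x|\big|\big)1_{|x|\le1}+x^{-2}1_{|x|>1}\Big).
\end{equation}
The integral of \eqref{dom} over $\lambda\in[0,\pi]$ is $O(\delta)$. The part outside a fixed neighbourhood of $\Theta$ is $O(\delta^2)$.

Taking $n=m$ we get $D_m(P_\theta\|Q)\le C$. Then (ii) follows from the entropy inequality
\[
P_\theta(B)\log(1/Q(B))\le D_m(P_\theta\|Q)+\log2 .
\]

Now let $N\to\infty$, and put $S=h(\theta)(\delta\sin\theta)^{-2\alpha}$. Locally uniformly in $x\notin\{0,1\}$,
\[
f/S\to|x|^{-2\alpha},\qquad q/S\to q_\infty(x):=\frac2{|x|^{2\alpha}+|x-1|^{2\alpha}} .
\]
For each fixed $\varepsilon>0$, shifts larger than $\varepsilon\delta$ contribute $O(\delta^{2\alpha}/N)$ to $\sigma_n(1/g_t)$ at such a point $x$. Hence $g_t\sigma_n(1/g_t)\to1$ there. Dominated convergence, with the majorant \eqref{dom}, gives
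\[
\limsup\frac{D_n(Q\|P_\theta)}N\le\int_{\mathbb R}\Psi(\varrho(x))\,dx,\qquad\varrho(x)=q_\infty(x)|x|^{2\alpha}.
\]
This integral equals $\beta$, because $\varrho(x)+\varrho(1-x)=2$ and $\varrho(x)\varrho(1-x)=\cosh^{-2}(\alpha\log|1-1/x|)$. Under $Q$, the variable $\log(dQ/dP_\theta)$ has mean $D_n(Q\|P_\theta)$ and variance $\frac12\sum\mu_j^2\le4D_n(Q\|P_\theta)=O(N)$. Chebyshev's inequality proves (i).

The law $Q$ is symmetric in $\theta$ and $\theta'$, so (i) holds for both. Therefore
\[
P_\theta(A)+P_{\theta'}(A')\ge e^{-(1+\eta/2)\beta N}\big(Q(B)-o(1)\big),
\]
and (iii) follows from (ii).
\end{proof}

The next theorem applies to all estimators, including those that use $h$ and $\alpha$. Some exceptional locations are unavoidable in part (b), as a constant estimator shows.

\begin{theorem}\label{lower}
Let Assumption~\ref{A3} hold, and let $\tilde\nu_n$ be any $\F_n$-measurable estimators.
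\begin{itemize}
\item[(a)] If $\theta$ is interior to $\Theta$, $x_n\to\infty$ and $x_n=o(n)$, then
\[
\max_{\vartheta\in\{\theta,\,\theta+2x_n/n\}}P_\vartheta\big(n|\tilde\nu_n-\vartheta|\ge x_n\big)\ge e^{-(\gamma+o(1))x_n}.
\]
\item[(b)] For all $\theta\in\Theta$ outside a set of packing dimension zero,
\[
\limsup_{n\to\infty}\frac{n\,|\tilde\nu_n-\theta|}{\log\log n}\ge\frac1\gamma\qquad P_\theta\text{-a.s.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{LQ}(iii) with $B$ the whole space and $\delta=2x_n/n$, for which $\beta N=\gamma x_n$.

For (b), take $n_0\ge16$ and positive rational $\kappa,\eta$ with $\kappa':=\kappa(1+\eta)^3<1$. The sequence $r_n=\kappa\log\log n/(\gamma n)$ decreases for $n\ge n_0$. The exceptional set is contained in the countable union of the sets
\[
\Theta_0=\big\{\theta\in\Theta:\ P_\theta(|\tilde\nu_n-\theta|\le r_n\text{ for all }n\ge n_0)\ge\eta\big\}.
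\]
A countable union of sets of upper box dimension zero has packing dimension zero \cite[Chapter~3]{Fal}. So it is enough to show that each $\Theta_0$ has upper box dimension zero.

\emph{Step 1: two close points force a first error.} Let $\tau(\theta)$ be the first $n\ge n_0$ with $|\tilde\nu_n-\theta|>(1+\eta)r_n$. Take $\theta,\theta'\in\Theta_0$ at a small distance $\delta$. Let $n(\delta)$ be the first $n\ge n_0$ with $2(1+\eta)r_n<\delta$. For this sample size,
\[
\beta N=\gamma\delta n(\delta)/2\sim\kappa(1+\eta)\log\log(1/\delta).
\]
The event $B=\{|\tilde\nu_n-\theta|\le r_n,\ n_0\le n\le m\}$ has $P_\theta(B)\ge\eta$. For small $\delta$ we have $\delta\le\eta r_m$, so on $B$ both $\tau(\theta)$ and $\tau(\theta')$ exceed $m$. At least one of them is at most $n(\delta)$. By Lemma~\ref{LQ}(iii), for all small $\delta$,
\begin{equation}\label{first}
P_\theta\big(m<\tau(\theta)\le n(\delta)\big)+P_{\theta'}\big(m<\tau(\theta')\le n(\delta)\big)\ge(\log(1/\delta))^{-\kappa'} .
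\end{equation}

\emph{Step 2: a set of positive dimension has pairs at many scales.} Suppose that the upper box dimension of $\Theta_0$ exceeds $d>0$. Fix an integer $M$ with $\log6\le\frac d2\log M$. Call $[lM^{-j},(l+1)M^{-j})$, $l\in\mathbb Z$, the intervals of level $j$. For infinitely many $R$, the set $\Theta_0$ meets at least $M^{dR}$ intervals of level $R$. Choose one point of $\Theta_0$ in each of them, and let $\vartheta$ be uniform on these points. Let $H_j$ be the entropy of the interval of level $j$ that contains $\vartheta$. Then $H_0\le\log4$ and $H_R\ge dR\log M$.

Let $\vartheta_j$ be a conditionally independent copy of $\vartheta$ given its interval of level $j$, and put $p_j=P(|\vartheta-\vartheta_j|>M^{-j-1})$. If the conditional probability of this event equals $p$, then some three intervals of level $j+1$ carry conditional mass at least $1-p$. Hence
\[
H_{j+1}-H_j\le\log2+\log3+p_j\log M .
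\]
Summing over $j$ gives $\sum_{j<R}p_j\ge dR/2-2$.

\emph{Step 3: a first error occurs only once.} Choose $j_0$ so that \eqref{first} holds for $\delta\le M^{-j_0}$. Let $R$ be large, $j_0\le j<R$ and $M^{-j-1}<\delta<M^{-j}$. Then $(m,n(\delta)]\subset U_j:=[M^j,RM^j]$. Put $F_j(\theta)=P_\theta(\tau(\theta)\in U_j)$. As $\vartheta$ and $\vartheta_j$ have the same law, \eqref{first} gives
\[
2\E F_j(\vartheta)\ge p_j(R\log M)^{-\kappa'} .
\]
Every integer belongs to at most $1+\log_2R$ of the sets $U_j$, so $\sum_jF_j\le1+\log_2R$. Therefore
\[
2(1+\log_2R)\ge(dR/2-2-j_0)(R\log M)^{-\kappa'} .
\]
This is false for large $R$, because $\kappa'<1$.
\end{proof}

To treat a particular estimator at a particular location we use the following criterion.

\begin{lemma}\label{Lio}
Let $D>0$, $\kappa\in(0,1)$ and $A_n=\{n|\tilde\nu_n-\theta|>D\log\log n\}$. Suppose that for every $\eta>0$ and all large $n$,
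\[
P_\theta(A_n\cap B)\ge(\log n)^{-\kappa}
\]
whenever $P_\theta(B)\ge\eta$ and $B$ depends on the first $n/(\log\log n)^2$ observations. Then $A_{n_j}$ occurs for infinitely many $j$, $P_\theta$-a.s.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $\kappa(1+\varepsilon)<1$, and put $t_i=n_{\lfloor i^{1+\varepsilon}\rfloor}$. For large $i$ we have $\log t_i\le i^{1+\varepsilon}$ and $t_{i-1}\le t_i/(\log\log t_i)^2$. Suppose that with probability $\eta>0$ none of the events $A_{t_i}$, $i\ge i_0$, occurs. Then the disjoint events $A_{t_i}\cap\bigcap_{i_0\le l<i}A_{t_l}^c$ have probabilities at least $i^{-\kappa(1+\varepsilon)}$ for large $i$. Their sum diverges, which is impossible.
\end{proof}

\begin{theorem}\label{exact}
Let Assumption~\ref{A3} hold, and let $h$ itself satisfy Assumption~\ref{A2}; for example, $h$ may be bounded. Let $\hat\nu_n$ and $\hat\nu^*_n$ be the estimators of Section~\ref{s5} for the singularity that lies in $\Theta$. Then, for every interior point $\theta$ of $\Theta$,
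\[
\limsup_{n\to\infty}\frac{n\,|\hat\nu^*_n-\theta|}{\log\log n}=\frac1{\gamma(\alpha)}\qquad P_\theta\text{-a.s.}
\]
If $x_n\to\infty$ and $x_n=o(nb_n)$, then $P_\theta(n|\hat\nu_n-\theta|>x_n)=e^{-(\gamma(\alpha)+o(1))x_n}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{upper}. The bound \eqref{tail} is uniform in $\theta\in\Theta$. Indeed, its proof uses only \eqref{rv}, \eqref{env}, the growth of the $S_i$ and the separation of the singularities. All of these are uniform in $\theta$, with $S(\delta)=h(\theta)(\delta\sin\theta)^{-2\alpha}$, and Lemma~\ref{Ldev} allows the density to vary.

Fix $\varepsilon\in(0,1)$ and put $\theta'=\theta+2(1+\varepsilon)x_n/n$, so that $\beta N=(1+\varepsilon)\gamma x_n$. The events
\[
A=\{n|\hat\nu_n-\theta|>x_n\},\qquad A'=\{n|\hat\nu_n-\theta'|\ge(1+2\varepsilon)x_n\}
\]
cover the sample space. By \eqref{tail}, $P_{\theta'}(A')\le e^{-(1+2\varepsilon-o(1))\gamma x_n}$. Lemma~\ref{LQ}(iii), applied to $A\cap B$ and $A'$, therefore gives
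\[
P_\theta(A\cap B)\ge e^{-(1+\varepsilon+o(1))\gamma x_n}
\]
for all $B\in\F_m$ with probability bounded away from zero. Taking the whole space as $B$ proves the second claim. For the first, take $x_n=D\log\log n$ with $(1+\varepsilon)\gamma D<1$ and apply Lemma~\ref{Lio}.
\end{proof}

\section{Comparison with classical estimators}\label{s7}

Let $I(\lambda)=n^{-1}|\sum_{t=1}^nX_te^{-it\lambda}|^2$. Let $\tilde\nu^P_n$ maximize $I$ over the Fourier frequencies in $(0,\pi)$, as in \cite{HS}. Let $\tilde\nu^W_n$ be a measurable minimizer over $\Theta$ of the integrated Whittle contrast
\[
W(\vartheta)=\int_0^\pi I(\lambda)|\cos\lambda-\cos\vartheta|^{2\alpha}d\lambda ,
\]
with the true $\alpha$. The contrast has no logarithmic term because
\begin{equation}\label{logint}
\int_0^\pi\log|\cos\lambda-\cos\vartheta|\,d\lambda=-\pi\log2\qquad\text{for all }\vartheta .
\end{equation}
The estimator of \cite{GHR} uses a discretized contrast and is not treated here.

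\begin{theorem}\label{classical}
Let Assumption~\ref{A3} hold with $h\equiv1$, and let $\theta$ be interior to $\Theta$. Then, $P_\theta$-a.s.,
\[
\limsup_{n\to\infty}\frac{n\,|\tilde\nu^P_n-\theta|}{\log\log n}=\infty,\qquad
\limsup_{n\to\infty}\frac{n\,|\tilde\nu^W_n-\theta|}{\log\log n}>\frac1{\gamma(\alpha)} .
\]
\end{theorem}

\begin{proof}
Both estimators can be moved by a weak sinusoid. Take $\theta'=\theta+\delta$, and let $Q'$ be the law of $X+s$, where $X$ has law $Q$ and $s_t=a\cos(\lambda_*t)1_{t>m}$. When $N$ is large,
\begin{equation}\label{energy}
\mathcal E:=s^\top T(f_\theta)^{-1}s\le na^2\sigma_{n-m}(1/f_\theta)(\lambda_*)\le Cna^2(|\lambda_*-\theta|+1/n)^{2\alpha}.
\end{equation}
The value of $\log(dQ'/dP_\theta)$ at $X+s$ is
\[
\log(dQ/dP_\theta)(X)+s^\top T(f_\theta)^{-1}X+\mathcal E/2 .
\]
The middle term has variance at most $2\mathcal E$, as $q\le2f_\theta$. Also $Q'=Q$ on $\F_m$. Hence, by Lemma~\ref{LQ}, if $A\in\F_n$, $Q'(A)\to1$, and $B\in\F_m$ has $P_\theta(B)$ bounded away from zero, then
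\begin{equation}\label{shift}
P_\theta(A\cap B)\ge\exp\{-(\beta+o(1))N-\mathcal E\}.
\end{equation}
Below $\delta=O(n^{-1}\log\log n)$, so the events $B$ of Lemma~\ref{Lio} belong to $\F_m$.

\emph{Step 1: the periodogram maximizer.} Fix $D>0$ and put
\[
x=D\log\log n,\qquad r=x/n,\qquad\delta=r/\log x,\qquad na^2=x^{1/2}r^{-2\alpha}.
\]
Let $\lambda_*$ be a Fourier frequency in $[\theta+2r,\theta+3r]$. Then $N+\mathcal E=o(x)$. The periodogram of $s$ is asymptotic to $na^2/4$ at $\lambda_*$, and is $O(na^2/x^2)$ on $[\theta-r,\theta+r]$. As $q\le C\delta^{-2\alpha}$, the largest of the $O(x)$ periodogram ordinates of $X$ in $[\theta-r,\theta+3r]$ is $O_Q(\delta^{-2\alpha}\log x)=o_Q(na^2)$. Thus $Q'(|\tilde\nu^P_n-\theta|>r)\to1$. By \eqref{shift}, Lemma~\ref{Lio} applies for every $D$.

\emph{Step 2: the limit of the Whittle contrast.} For $y\in[-1,2]$ define $\theta_y=\theta+\delta y+O(\delta^2)$ by $\cos\theta_y=(1-y)\cos\theta+y\cos\theta'$. Put $u_y=1/f_{\theta_y}$ and $\lambda=\theta+\delta x\in[0,\pi]$. Fix $x_0\in[1/2,2]$ and $\varepsilon>0$. Take $\lambda_*=\theta+\delta x_0$ and $\pi a^2/2=\varepsilon\delta S$, where $S=(\delta\sin\theta)^{-2\alpha}$. By \eqref{energy}, $\mathcal E\le C_0\varepsilon N$, with $C_0$ independent of $x_0$ and $\varepsilon$. We claim that, uniformly in $y$ and in $Q'$-probability,
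\begin{equation}\label{Wlim}
\frac{W(\theta_y)-W(\theta)}\delta\to G_\varepsilon(y)-G_\varepsilon(0),
\end{equation}
where
\[
G_\varepsilon(y)=G(y)+\varepsilon|y-x_0|^{2\alpha},\qquad G(y)=\int_{\mathbb R}\Psi\big(q_\infty(x)|x-y|^{2\alpha}\big)dx .
\]

First consider $X$ alone. Write $X=[\sqrt q]\xi$, and let $I_\xi$ be the periodogram of the Gaussian white noise $\xi$. We use Bartlett's approximation of $I/q$ by $I_\xi$. The corresponding normalized Fourier transforms differ in mean square by
\begin{equation}\label{bart}
\int\Phi_n(\lambda-\mu)\big(\sqrt{q(\mu)/q(\lambda)}-1\big)^2d\mu,
\end{equation}
where $\Phi_n$ is the Fej\'er probability kernel. Put $\rho=\delta(1+|x|)$. The function $1/q=(u_0+u_1)/2$ is H\"older of order $2\alpha$, and $1/q(\lambda)$ is comparable to $\rho^{2\alpha}$. So for $|\lambda-\mu|\le c\rho$ the square in \eqref{bart} is at most $C(|\lambda-\mu|/\rho)^{2\alpha}$. The remaining $\mu$ contribute $O(1/(n\rho))$, because the averages of $q$ over intervals longer than $c\rho$ are $O(\rho^{-2\alpha})$. Thus \eqref{bart} is $O((n\rho)^{-2\alpha})$, and
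\[
\E|I/q-I_\xi|\le C(N(1+|x|))^{-\alpha}.
\]
Moreover, $\E I_\xi=1$ and $\operatorname{Var}\int wI_\xi\,dx\le CN^{-1}\int w^2dx$. Hence $\E I/q\le C$, and $\int(I/q-1)w\,dx\to0$ in $L_1$ for any deterministic weights with $|w|\le C/(1+|x|)$.

The left side of \eqref{Wlim} for $X$ equals $\int(I/q)w_y\,dx$, where $w_y=q(u_y-u_0)$ is such a weight. By \eqref{logint},
\[
\int w_y\,dx=\int\big(\Psi(qu_y)-\Psi(qu_0)\big)dx\to G(y)-G(0),
\]
since the integrands are $O(x^{-2})$ at infinity and have only logarithmic singularities. The function $y\mapsto w_y-yw_1$ is H\"older of order $2\alpha$ with constant $C(1+|x|)^{-2}$. Together with $\E I/q\le C$, this makes the convergence uniform in $y$.

The periodogram $I_s$ of the sinusoid satisfies $I_s/S\le CN(1+N|x-x_0|)^{-2}$ and $\int I_s\,dx/S\to\varepsilon$. Thus $\int I_su_y\,dx\to\varepsilon|y-x_0|^{2\alpha}$ uniformly. As $S|u_y-u_0|\le C(1+|x|)^{2\alpha-1}$, the cross term is at most $2\int\sqrt{II_s}\,\sup_y|u_y-u_0|\,dx$, which has mean $O(N^{-1/2}\log N)$. This proves \eqref{Wlim}.

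\emph{Step 3: choice of the sinusoid.} The function $G$ is continuous and symmetric about $1/2$. It is twice differentiable near $1/2$. To see this, write
\[
G(y)-G(\tfrac12)=\text{p.v.}\int q_\infty(x)\big(|x-y|^{2\alpha}-|x-\tfrac12|^{2\alpha}\big)dx,
\]
and split $q_\infty$ into a smooth compactly supported part and a part that vanishes near $1/2$. We now find $x_0$, $\varepsilon$ and $y_1\in(1/2,1)$ such that
\begin{equation}\label{choice}
G_\varepsilon(x_0)<\min_{|y|\le y_1}G_\varepsilon(y),\qquad\beta+C_0\varepsilon<2\beta y_1 .
\end{equation}
Let $y_*\ge1/2$ be the largest minimizer of $G$ on $[-1,2]$. If $y_*>1/2$, take $x_0=y_*$, any $y_1\in(1/2,\min(y_*,1))$ and a small $\varepsilon$. If $y_*=1/2$, take $x_0=\frac12+2d$ and $y_1=\frac12+d$. Then $G(x_0)-G(\frac12)=O(d^2)$, so the first inequality holds for $\varepsilon=Cd^{2-2\alpha}$ with a large $C$. Since $\varepsilon=o(d)$, the second holds for small $d$.

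Choose $y_2\in(0,y_1)$ with $\kappa_0:=(\beta+C_0\varepsilon)/(2\beta y_2)<1$. By \eqref{Wlim} and \eqref{choice}, the event $A=\{|\tilde\nu^W_n-\theta|>y_2\delta\}$ satisfies $Q'(A)\to1$. For $y_2\delta=Dn^{-1}\log\log n$, the right side of \eqref{shift} is at least $(\log n)^{-\kappa_0\gamma D-o(1)}$. So Lemma~\ref{Lio} applies for all $D<1/(\kappa_0\gamma)$, and the upper limit is at least $1/(\kappa_0\gamma)>1/\gamma$.
\end{proof}

\section{Directions for future research}

For non-Gaussian linear processes only the upper bound \eqref{lil} was proved. Estimators that use the distribution of the innovations may have smaller constants, and it would be interesting to find the best one. The exact constants of the Whittle and maximum likelihood estimators are also left open.

Assumption~\ref{A2} excludes asymmetric singularities and singularities at $0$ and $\pi$. At these two points a singularity merges with its mirror image, and a different constant should appear.

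The windows $K_p$ and the thresholds in Section~\ref{s3} were chosen to keep the proofs short. Their choice for samples of moderate size needs a separate numerical study.

\begin{thebibliography}{99}
\bibitem{AAFO} Alomari, H.M., Ayache, A., Fradon, M., Olenko, A. (2018). Estimation of seasonal long-memory parameters. arXiv:1805.11905.
\bibitem{AFNO} Ayache, A., Fradon, M., Nanayakkara, R., Olenko, A. (2020). Asymptotic normality of simultaneous estimators of cyclic long-memory processes. arXiv:2011.06229.
\bibitem{AKO} Ayache, A., Kravchenko, S., Olenko, A. (2024). On filter-type estimation of discretely sampled cyclic long-memory processes. arXiv:2407.12444.
\bibitem{BGR} Bercu, B., Gamboa, F., Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71, 75--90.
\bibitem{BGT} Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
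\bibitem{Bir} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\bibitem{Che} Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23, 493--507.
\bibitem{Fal} Falconer, K. (2003). \emph{Fractal Geometry}, 2nd ed. Wiley.
\bibitem{GHR} Giraitis, L., Hidalgo, J., Robinson, P.M. (2001). Gaussian estimation of parametric spectral density with unknown pole. \emph{Ann. Statist.} 29, 987--1023.
\bibitem{GZW} Gray, H.L., Zhang, N.-F., Woodward, W.A. (1989). On generalized fractional processes. \emph{J. Time Ser. Anal.} 10, 233--257.
\bibitem{Hay} Hayashi, M. (2010). Two non-regular extensions of the large deviation bound. \emph{Comm. Statist. Theory Methods} 39.
\bibitem{Hid} Hidalgo, J. (2005). Semiparametric estimation for stationary processes whose spectra have an unknown pole. \emph{Ann. Statist.} 33, 1843--1889.
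\bibitem{HS} Hidalgo, J., Soulier, P. (2004). Estimation of the location and exponent of the spectral singularity of a long memory process. \emph{J. Time Ser. Anal.} 25, 55--81.
\bibitem{Hub} Huber, P.J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10, 269--278.
\bibitem{IH} Ibragimov, I.A., Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{LC53} Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.
\bibitem{LC73} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\bibitem{Lep} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem{Rot} Rotar', V.I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 511--530.
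\bibitem{Sie} Sievers, G.L. (1978). Estimates of location: a large deviation comparison. \emph{Ann. Statist.} 6, 610--618.
\bibitem{Yaj} Yajima, Y. (1996). Estimation of the frequency of unbounded spectral densities. \emph{Proc. Business and Economic Statistics Section}, American Statistical Association.
\end{thebibliography}

\end{document}
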